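# Every Effective Learning Rule Contains Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule that improves one loss function can be written as natural gradient descent, with a metric fitted to that loss. This paper asks when a single metric serves for all data. Call a rule effective if, on every window of every data stream, learning does no worse to leading order than freezing the parameters. We prove that a suitable sequence of examples brings any effective rule with small steps into a state from which it performs natural gradient descent on *all* data that may follow. The matrix is symmetric and is fixed before those data arrive. The state lasts for a fraction of the time horizon that does not depend on the rule. The rule may be any function of the entire past: we assume no continuity, no limit on memory, and no use of gradients. The preparatory sequence cannot be omitted.

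We derive two consequences. Natural gradient descent is characterized, among all rules, by being effective and insensitive to history. It is also universal: if any online algorithm satisfies a regret bound of gradient descent type on every interval, then natural gradient descent with a constant metric satisfies the same bound, with the same constants.

## 1 Introduction

Neuroscientists want to know whether synaptic plasticity follows gradients, and machine learning researchers want to know whether something fundamentally different could work as well. Shoji, Suzuki and Kozachkov [1] approached both questions through natural gradient descent [2]. They showed that an update $g$ making an acute angle with the negative gradient $y$ has the form $g=M^{-1}y$ with $M$ symmetric positive definite, and they described all such metrics $M$.

That metric is built from $y$ and $g$, so it changes when the data change. Sign descent, Adam and feedback alignment all admit such a description whenever they make progress. In Amari's algorithm, the metric is chosen first and is then applied to whichever example arrives. A restriction of this kind is needed if the gradient hypothesis is to predict anything [3]. Here we derive this stronger form of natural gradient descent from a requirement on performance alone, and we determine the sense in which it holds for arbitrary algorithms.

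**Formal Setting.** Let $Z$ be a finite set of examples. Each $z\in Z$ has a loss $\ell(\theta,z)$ that is continuously differentiable near a point $\theta_*\in\mathbb R^D$. The losses need not be convex. A *word* is a finite sequence $w=z_1\cdots z_n$ of examples, of length $|w|=n$, and a *stream* is an infinite sequence. Put
$$y(z)=-\nabla\ell(\theta_*,z),\qquad Y(w)=\sum_{t=1}^n y(z_t),\qquad R=\max_z\|y(z)\|.$$
Let $V$ be the span of the $y(z)$, and let $\Pi$ be the orthogonal projection onto $V$. Motion orthogonal to $V$ changes no loss to first order, and we make no claim about it.

We assume throughout that the examples are *balanced*: the convex hull of the $y(z)$ contains a ball of some radius $r>0$ about the origin of $V$. This holds whenever a combination of all the $y(z)$ with positive weights vanishes. It therefore holds at every parameter of every smooth softmax classifier under cross-entropy, provided each input may appear with each label, because $\sum_j p_\theta(j\mid\xi)\,\nabla\log p_\theta(j\mid\xi)=0$.

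A *learning rule* with step size $\eta$ is any map $h\mapsto\theta(h)$ from words to $\mathbb R^D$ such that
$$\|\theta(hz)-\theta(h)\|\le\eta\qquad\text{for all }h\text{ and }z. \tag{1}$$
Here $\theta(h)$ is the parameter after the history $h$. The definition allows momentum, eligibility traces, schedules, replay, learned optimizers and any other internal state.

**Effective Learning Rules Do No Worse Than Not Learning.** Suppose a window $w=z_1\cdots z_n$ follows a history $h$. We score each example before the rule learns from it [4], and compare with freezing the parameters at the start of the window. The *gain* from learning is
$$G(h,w)=\sum_{t=1}^n\Big[\ell\big(\theta(h),z_t\big)-\ell\big(\theta(hz_1\cdots z_{t-1}),z_t\big)\Big]. \tag{2}$$
If every example has the same loss, $G>0$ says that the average of this loss over the window is below its initial value. This is an averaged form of the improvement studied in [1].

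Over a horizon of $N$ steps, $|G|$ is at most of order $\eta N^2$. We allow setbacks that are a small fraction of this. To record how much improvement a rule promises, fix a *profile*: a continuous function $\Phi:V\to[0,\infty)$ with $\Phi(sy)=s^2\Phi(y)$ for $s\ge0$. The choice $\Phi=0$ asks only that learning do no harm. The choice $\Phi(y)=c\|y\|^2$ with $c>0$ also asks for progress on windows with a net gradient.

**Definition 1.** A rule is *$\kappa$-local* on the horizon $N$ if $N\ge1/\kappa$, $\eta N\le\kappa$ and $\|\theta(\emptyset)-\theta_*\|\le\kappa$. It is *$\kappa$-effective* on that horizon if
$$G(h,w)\ \ge\ \eta\,\Phi\big(Y(w)\big)-\kappa\,\eta N^2\qquad\text{whenever }|hw|\le N. \tag{3}$$

Locality is the usual regime of many small steps. In this regime the gain can be linearized. Define the *response* and the *linearized gain* by
$$x_h(w)=\frac{\Pi\big(\theta(hw)-\theta(h)\big)}{\eta},\qquad \Gamma_h(w)=\sum_{t=1}^n y(z_t)^\top x_h(z_1\cdots z_{t-1}).$$
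Let $\omega(\rho)$ be the maximum of $\|\nabla\ell(\theta,z)+y(z)\|$ over $z\in Z$ and $\|\theta-\theta_*\|\le\rho$, so that $\omega(\rho)\to0$ as $\rho\to0$. A $\kappa$-local rule stays within $2\kappa$ of $\theta_*$ for $N$ steps. The mean value theorem then gives
$$\big|G(h,w)/\eta-\Gamma_h(w)\big|\le\omega(2\kappa)N^2\qquad\text{whenever }|hw|\le N. \tag{4}$$

**(Natural) Gradient Descent.** We write $P=M^{-1}$ for the inverse metric on $V$. We allow $P$ to be positive semidefinite, which covers rules that leave some directions untrained. To leading order, natural gradient descent has the response $x_h(w)=PY(w)$. Since $P$ is symmetric, this response has
$$\Gamma_h(w)=\tfrac12\,Y(w)^\top PY(w)-\tfrac12\sum_{t=1}^n y(z_t)^\top Py(z_t). \tag{5}$$
The last sum is $O(N)$. Natural gradient descent is therefore effective, with profile $\tfrac12y^\top Py$. Our results are converses to this fact.

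## 2 Main Results

### 2.1 Arbitrary Learning Rules

**Theorem 1.** *Fix the losses, the point $\theta_*$, a profile $\Phi$ and $\varepsilon>0$. There is $\kappa>0$ with the following property. For every learning rule that is $\kappa$-local and $\kappa$-effective on some horizon $N$, there exist*

- *a history $h$ and a number $n\ge\kappa N$ with $|h|+n\le N$, and*
- *a symmetric positive semidefinite operator $P$ on $V$ with*
$$\tfrac12\,y^\top Py\ge\Phi(y)\quad(y\in V),\qquad \|Py(z)\|\le1\quad(z\in Z), \tag{6}$$

*such that*
$$\big\|x_h(w)-PY(w)\big\|\le\varepsilon n\qquad\text{for every word }w\text{ with }|w|\le n. \tag{7}$$

We say that $h$ *primes* the rule. If $\Phi$ is positive away from the origin, then $P$ is invertible, and (7) reads
$$\Pi\big(\theta(hw)-\theta(h)\big)=-\eta\,M^{-1}\sum_t\nabla\ell(\theta_*,z_t)+\text{an error of norm at most }\varepsilon\eta n .$$
One matrix predicts the response to all of the exponentially many continuations $w$. By (6), the resulting natural gradient rule promises at least as much as the original rule and obeys the same bound on its steps.

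The constant $\kappa$ does not depend on the rule, on $\eta$ or on $N$. A rule restarted after any history is again a rule, so the theorem applies at any stage of training at which its hypotheses hold.

**Idea of the Proof.** The full proof is in Appendix A. We rescale time and consider all limiting behaviors of the rule. Let $\lambda$ be the largest rate at which it ever moves along a sustained gradient. Because the data can reverse at any moment, an effective rule must have gained at least $\|X\|^2/2\lambda$ by the time it has moved by $X$.

A long run at the rate $\lambda$, in some direction $e$, makes this inequality tight. After such a run and a partial reversal, the rule has no freedom left along $e$: it must satisfy $e^\top X=\lambda\,e^\top Y$ on every continuation. This gives one eigenvector of $P$. We then repeat the argument in the orthogonal complement.

**Priming Cannot Be Omitted.** Choose any vectors $g(z)\in V$ with $y(z)^\top g(z)>0$, which is the acute angle condition of [1]. Choose $\lambda\ge\max_z\|g(z)\|^2/y(z)^\top g(z)$, and scale $g$ and $\lambda$ together so that (1) will hold. Consider the rule that takes the step $\eta g(z)$ as long as all examples so far have been identical, and the step $\eta\lambda y(z)$ from then on.

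Any window consists of $m\ge0$ steps of the first kind on one example $z$, followed by steps of the second kind with some total negative gradient $Y'$. Its linearized gain is
$$\tfrac12m^2\,y(z)^\top g(z)+m\,g(z)^\top Y'+\tfrac\lambda2\|Y'\|^2-O(N).$$
By the choice of $\lambda$, the first three terms sum to at least $\|mg(z)+\lambda Y'\|^2/2\lambda\ge0$. So the rule is effective with $\Phi=0$. Yet its initial response to $z^n$ is $ng(z)$, which need not be linear in $y(z)$. An effective rule must contain natural gradient descent, but it need not perform it at all times.

**The Scoring Cannot Be Changed.** Suppose we asked only that the parameter at the end of each window reduce the total loss of that window. The update $(I+J)y$ with $J$ antisymmetric would qualify, since $Y^\top(I+J)Y=\|Y\|^2$. Its response is not symmetric after any history. Symmetry comes from requiring that learning help while it is taking place.

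**Stochastic Learning Rules.** Suppose every realization of a randomized rule satisfies (1) and is $\kappa$-local, and that (3) holds in expectation. The linearized gain is linear in the response. Applying (4) twice shows that the mean rule $h\mapsto\mathbb E\,\theta(h)$ is $(\kappa+2\omega(2\kappa))$-effective. Theorem 1 therefore holds for the mean response, with a smaller $\kappa$.

### 2.2 Learning Rules That Are Insensitive to History

Priming is unnecessary when the past has little influence on the response. Define the *history dependence* of a rule on the horizon $N$ as
$$\mu=\frac1N\max\big\{\|x_h(w)-x_{h'}(w)\|:\ |hw|\le N,\ |h'w|\le N\big\}.$$

**Theorem 2.** *For every $\varepsilon>0$ there is $\kappa>0$ such that every $\kappa$-local, $\kappa$-effective rule with $\mu\le\kappa$ satisfies*
$$\|x_h(w)-PY(w)\|\le\varepsilon N\qquad\text{whenever }|hw|\le N, \tag{8}$$
*for a single symmetric $P$ obeying (6). Conversely, a $\kappa$-local rule satisfying (8) for such a $P$ has $\mu\le2\varepsilon$ and is $\big(R\varepsilon+R\kappa+\omega(2\kappa)\big)$-effective.*

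*Proof.* Let $\kappa_1$ be the constant of Theorem 1 for accuracy $\varepsilon/4$, and put $\kappa=\min(\kappa_1,\varepsilon\kappa_1/12)$. Theorem 1 gives a priming history, a number $n$ with $1\le\kappa_1N\le n\le N$, and an operator $P$.

Cut $w$ into at most $3N/n$ pieces of length at most $n$. The response to each piece differs by at most $\kappa N$ from the response to the same piece after priming. The total error is at most
$$\frac{3N}{n}\Big(\frac{\varepsilon n}4+\kappa N\Big)\le\varepsilon N.$$

For the converse, the bound on $\mu$ is the triangle inequality. Replacing the response by $PY$ changes $\Gamma_h(w)$ by at most $R\varepsilon N^2$. The last sum in (5) is at most $RN\le R\kappa N^2$. Now apply (4) and (6). ∎

**Rules Without Memory.** Consider
$$\theta_{t+1}=\theta_t+\eta\,g(\theta_t,z_t), \tag{9}$$
where $g$ is continuous in $\theta$ and scaled so that $\|g\|\le1$. We call a rule with a tunable step size *effective at $\theta_*$* if, for every $\kappa>0$, some choice of $\eta$ and $N$ makes it $\kappa$-local and $\kappa$-effective with $\Phi=0$ when started at $\theta_*$.

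**Corollary 1.** *The rule (9) is effective at $\theta_*$ if and only if there is a symmetric positive semidefinite $P$ with*
$$\Pi\,g(\theta_*,z)=-P\,\nabla\ell(\theta_*,z)\qquad\text{for all }z\in Z. \tag{10}$$

*Proof.* By continuity, $x_h(w)=\sum_t\Pi g(\theta_*,z_t)+o(N)$ uniformly as $\kappa\to0$. In particular $\mu\to0$. If the rule is effective, apply (8) to $w=z^N$ and let $\varepsilon\to0$. The operators satisfying (6) form a compact set, so a limit point satisfies (10). The converse follows from (4) and (5). ∎

For these rules, effectiveness is also necessary for the standard goal of sublinear regret.

**Proposition 1.** *Suppose the parameters are confined to a compact set $\Theta$ with $\theta_*$ in its interior, and the losses are continuous on $\Theta$. Suppose that for each $\theta\ne\theta_*$ in $\Theta$, some example has $\ell(\theta,z)>\ell(\theta_*,z)$. Let the rule have the form (9) in a fixed neighborhood of $\theta_*$, and suppose it is not effective at $\theta_*$. Then there are $a,b>0$ such that, for all small $\eta$ and every initialization, some stream gives*
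$$\sum_{t=1}^T\big[\ell(\theta_t,z_t)-\ell(\theta_*,z_t)\big]\ge aT-b/\eta\qquad\text{for all }T.$$

*Proof.* Put $\Gamma^0(w)=\sum_{s<t}y(z_t)^\top g(\theta_*,z_s)$. There is $c_0>0$ such that, for every large $N$, some word $w_N$ of length at most $N$ has $\Gamma^0(w_N)\le-c_0N^2$. Otherwise, taking $\eta=N^{-2}$ along a subsequence and using (4) would show that the rule is effective.

Take a small $\tau>0$ and set $N=\lfloor\tau/\eta\rfloor$. Whenever the parameter is within $\tau^2$ of $\theta_*$, present the whole word $w_N$. During this word,
$$\theta_t-\theta_*=\eta\sum_{s<t}g(\theta_*,z_s)+o(\tau)$$
as $\tau\to0$, uniformly in $\eta$. The regret on the word is thus at least $c_0\eta N^2-o(\tau)N$. Fix $\tau$ so that this is at least $c_0\tau N/4$ for all small $\eta$.

At all other times, present an example maximizing $\ell(\theta,z)-\ell(\theta_*,z)$. By compactness, this difference is bounded below by a positive constant independent of $\eta$. Both phases accumulate regret at a positive rate, and an unfinished word costs $O(N)=O(1/\eta)$. ∎

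### 2.3 Universality of Natural Gradient Descent

Theorem 1 transfers guarantees from arbitrary algorithms to natural gradient descent. In online linear optimization the transfer is exact, and it needs no assumption on step sizes.

An algorithm chooses $\theta_i\in\mathbb R^D$, then observes $y_i$ in a set $\mathcal Y$ and suffers the loss $-y_i^\top\theta_i$. We assume that $\mathcal Y=-\mathcal Y$ and that $\mathcal Y$ spans $\mathbb R^D$. The analysis of gradient descent [5] gives a bound of the form
$$\sum_{i=s}^{t-1}y_i^\top(u-\theta_i)\ \le\ \psi(u-\theta_s)+\sum_{i=s}^{t-1}c(y_i)\qquad\text{for all }s<t\text{ and }u\in\mathbb R^D. \tag{11}$$
We allow any $c:\mathcal Y\to[0,\infty)$ with $c(-y)=c(y)$. We allow any continuous $\psi$ that is positively homogeneous of degree two and positive away from the origin.

**Theorem 3.** *Suppose some deterministic online algorithm satisfies (11) on every sequence in $\mathcal Y$. Then there is a symmetric positive definite matrix $M$ such that the rule $\theta_{i+1}=\theta_i+M^{-1}y_i$ satisfies (11) on every sequence, with the same $\psi$ and $c$.*

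*Proof.* Restrict the inputs to a finite symmetric spanning set $Z\subset\mathcal Y$. Such a set is balanced. Applying (11) to two consecutive steps, with $u=\theta_s$, gives
$$-y'^\top(\theta_{s+1}-\theta_s)\le c(y_s)+c(y')\qquad\text{for every }y'\in Z.$$
Hence the steps are bounded by some $\eta>0$. The choice $y'=-y_s$ gives
$$y_s^\top(\theta_{s+1}-\theta_s)\le2c(y_s). \tag{12}$$

Let $\psi^*$ be the convex conjugate of $\psi$. It is finite, continuous, positively homogeneous of degree two, and positive away from the origin. Maximizing over $u$ in (11) shows that
$$G(h,w)\ge\psi^*(Y(w))-|w|\max_Z c.$$
For any $\kappa>0$, the algorithm is therefore $\kappa$-effective with profile $\psi^*/\eta$ on all long enough horizons. Since the losses are linear, multiplying the iterates and $\eta$ by a small constant changes neither the response nor $G/\eta$. So we may also take the algorithm to be $\kappa$-local about $\theta_*=0$.

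Apply Theorem 1, and use (7) on the word consisting of $\lfloor n\rfloor$ copies of some $y\in Z$. With (12), this shows that $Q=\eta P$ satisfies $y^\top Qy\le2c(y)+2\varepsilon\eta R$. Letting $\varepsilon\to0$ and using (6), we obtain a symmetric $Q$ with
$$\tfrac12v^\top Qv\ge\psi^*(v)\quad(v\in\mathbb R^D),\qquad \tfrac12y^\top Qy\le c(y)\quad(y\in Z). \tag{13}$$
The solutions of (13) form a nonempty compact set that shrinks as $Z$ grows. Hence one $Q$ works for all of $\mathcal Y$.

The first inequality in (13) shows that $Q$ is positive definite. Put $M=Q^{-1}$. Taking conjugates gives $\tfrac12u^\top Mu\le\psi(u)$. Finally, the rule $\theta_{i+1}=\theta_i+Qy_i$ satisfies the telescoping identity
$$\sum_{i=s}^{t-1}y_i^\top(u-\theta_i)=\tfrac12\|u-\theta_s\|_M^2-\tfrac12\|u-\theta_t\|_M^2+\tfrac12\sum_{i=s}^{t-1}y_i^\top Qy_i,$$
where $\|u\|_M^2=u^\top Mu$. This proves (11). ∎

## 3 Applications

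**Non-Euclidean Geometries.** Let $\|\cdot\|_B$ be a norm on $\mathbb R^D$ with dual norm $\|\cdot\|_{B^*}$, and let $d$ be its Banach–Mazur distance from the Euclidean norm. Let $\mathcal Y$ be the dual unit ball, and take
$$\psi(u)=\frac{\|u\|_B^2}{2\alpha},\qquad c(y)=\frac\beta2\|y\|_{B^*}^2.$$
Condition (13) becomes $\alpha\|y\|_{B^*}^2\le y^\top Qy\le\beta\|y\|_{B^*}^2$. A norm and its dual are equally far from Euclidean. Hence *some deterministic algorithm achieves (11) if and only if $\beta/\alpha\ge d^2$.*

For the $\ell_1$ norm, the threshold is exactly $D$. If (11) is required only on intervals that begin at the first step, $p$-norm algorithms achieve $\beta/\alpha=O(\log D)$ [6]. No amount of memory or computation extends that advantage to every interval.

**A Test of the Gradient Hypothesis.** For a rule of the form (9), let
$$K(z,z')=y(z)^\top g(\theta_*,z')$$
be the rate at which training on $z'$ improves the loss on $z$. If (10) holds, then $K(z,z')=y(z)^\top Py(z')$, which is a symmetric positive semidefinite matrix. Conversely, if $K$ is symmetric positive semidefinite, then $\sum_{s<t}K(z_t,z_s)\ge-O(N)$ and the rule is effective. By Corollary 1, property (10) is therefore equivalent to this condition on $K$.

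In particular, practice on one example must help a second exactly as much as practice on the second helps the first. This prediction involves only losses, so it can be tested without observing any parameters.

**Biologically Plausible Learning (Feedback Alignment).** Consider the linear network $\xi\mapsto W_2W_1\xi$ with squared loss and output error $e$. Feedback alignment [7] replaces $W_2^\top$ by a fixed matrix $F$ in the update of $W_1$. This gives
$$K(z,z')=(e^\top e')\,\xi^\top W_1^\top W_1\xi'+(e^\top W_2Fe')\,\xi^\top\xi'.$$
Suppose the examples are balanced and some nonzero input occurs with errors that span the output space. Then $K$ is symmetric only if $W_2F$ is symmetric. At all other weights, the metric computed for feedback alignment in [1] cannot be made independent of the data. At those weights, some window makes learning worse than not learning by an amount of order $\eta N^2$.

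**Momentum and Adam.** With fixed decay rates, both methods forget their moment estimates geometrically, so $\mu\to0$ as $\kappa\to0$. Momentum satisfies (8) with $P$ a multiple of the identity, and is effective.

Adam's response per step to a repeated example tends, coordinatewise, to a fixed multiple of $y/(|y|+\epsilon_0)$, where $\epsilon_0>0$ is its stabilizing constant. This is not linear if both $y\ne0$ and $2y$ occur among the gradients. By Theorem 2, Adam is then not effective. This agrees with the known examples on which it has linear regret [8, 9].

## 4 Discussion

**Contributions and Related Work.** McLachlan, Quispel and Robidoux [10], and Bárta, Chill and Fašangová [11], represent a system with a strict Lyapunov function as a gradient system away from its equilibria. Brooks and Maas [12] determine when the metric extends across nondegenerate critical points. Shoji, Suzuki and Kozachkov [1] develop the representation for learning rules and identify optimal metrics. In these works, one vector field is paired with one function. Theorem 1 produces one metric for all future data, and it allows the rule arbitrary memory.

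Nonnegative gain is a passivity condition in the sense of Willems [13]. It is classical that such conditions force symmetry. Gurtin and Herrera [14] proved this for linear viscoelastic materials, and Coleman [15] treated nonlinear materials with smooth fading memory. The symmetry in Corollary 1 is a result of that kind. Passivity has also been used to prove regret bounds [16, 17]. Theorem 1 assumes neither linearity nor fading memory, and linearity is part of its conclusion.

The closest predecessor of Theorem 3 is the universality of mirror descent, due to Srebro, Sridharan and Tewari [18]. They show that, for a broad class of problems, some mirror map attains nearly the optimal regret measured from the first step. Theorem 3 concerns every interval. In that setting a quadratic mirror map suffices, and nothing is lost in the constants.

The proof of Theorem 1 borrows two ideas. Passing to a compact family closed under zooming follows Furstenberg's use of microsets [19]. Inequality (15) below adapts the textbook proof that gradients of smooth convex functions are cocoercive [20, Theorem 2.1.5]. The statement also resembles the theorem that Lipschitz maps between finite-dimensional spaces are nearly affine on a ball of definite size [21]. Our maps are defined on a tree of histories, where a Lipschitz bound alone gives no such conclusion, as sign descent shows.

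**Limitations & Future Work.** The proof uses compactness and gives no explicit value of $\kappa$. Its dependence on $\varepsilon$ and on the dimension is open. The priming history depends on the rule and may be rare under natural data. Theorems 1 and 2 are local, and a natural gradient rule can still have linear regret over long horizons when its metric is not a Hessian [22]. Finally, [1] conjectures that a single improving sequence of updates is natural gradient descent for some loss chosen to fit it. We have kept the losses fixed and required improvement on all data, so our results do not address that conjecture as stated.

## Appendix A: Proof of Theorem 1

Suppose the theorem fails for some $\varepsilon>0$. Then there are numbers $\kappa_k\to0$ and rules, indexed by $k$, that are $\kappa_k$-local and $\kappa_k$-effective on horizons $N_k$ but violate the conclusion with $\kappa=\kappa_k$. Put $\delta_k=(\kappa_k+\omega(2\kappa_k))^{1/2}$. Then $\delta_k\to0$, and for large $k$ we have $\delta_kN_k\ge\kappa_kN_k\ge1$. By (3) and (4), rule $k$ satisfies
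$$\Gamma_h(w)\ge\Phi(Y(w))-\delta_k^2N_k^2\qquad\text{whenever }|hw|\le N_k. \tag{14}$$

**Rescaled Trajectories.** Let $\mathcal P$ be the set of paths $\gamma_t=(Y_t,X_t)\in V\times V$, $t\ge0$, that start at the origin and for which $Y$ is $R$-Lipschitz and $X$ is $1$-Lipschitz. Under locally uniform convergence, $\mathcal P$ is a compact metrizable space. Its nonempty closed subsets form a compact space under the Hausdorff distance. If $\mathcal T_j\to\mathcal T$, then every path in $\mathcal T$ is a limit of paths $\gamma^j\in\mathcal T_j$, and every subsequential limit of such paths lies in $\mathcal T$.

Take a rule $k$, a history $h$ and a real number $n>0$. Each stream $z_1z_2\cdots$ defines a path in $\mathcal P$ by
$$\gamma_{m/n}=\frac1n\Big(Y(z_1\cdots z_m),\ x_h(z_1\cdots z_m)\Big),\qquad m=0,1,2,\dots,$$
with linear interpolation. Let $\mathcal T(k,h,n)$ be the set of these paths. It is a continuous image of $Z^{\mathbb N}$, so it is closed.

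Call a sequence of triples $(k,h,n)$ *admissible* if, along the sequence,
$$k\to\infty,\qquad \frac{n}{\delta_kN_k}\to\infty,\qquad\frac{N_k-|h|}{n}\to\infty .$$
In particular $n\to\infty$. Let $\mathfrak F$ be the family of all limits of $\mathcal T(k,h,n)$ along admissible sequences. A member of $\mathfrak F$ records the responses to all data from one limiting state.

**Lemma 1.** *The family $\mathfrak F$ has the following properties.*

**(F1)** *It is nonempty and compact. It is invariant under each zoom $\gamma_t\mapsto s^{-1}\gamma_{st}$, $s>0$.*

**(F2)** *For each $y$ in the convex hull of the $y(z)$, every $\mathcal T\in\mathfrak F$ contains a path with $Y_t=ty$.*

**(F3)** *For $\gamma\in\mathcal T\in\mathfrak F$ and $s\ge0$ there is $\mathcal T'\in\mathfrak F$, called a continuation of $\gamma$ at time $s$, with two properties. It contains the shifted path $t\mapsto\gamma_{s+t}-\gamma_s$. For every $\gamma'\in\mathcal T'$, the concatenated path, which follows $\gamma$ until time $s$ and equals $\gamma_s+\gamma'_{t-s}$ afterwards, lies in $\mathcal T$.*

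**(F4)** *Every path in every member satisfies $\int_0^tX^\top dY\ge\Phi(Y_t)\ge0$ for all $t$.*

*Proof.* (F1) The triples $(k,\emptyset,\sqrt{\delta_k}\,N_k)$ form an admissible sequence, so $\mathfrak F$ is nonempty. It is compact because
$$\mathfrak F=\bigcap_{j\ge1}\overline{\big\{\mathcal T(k,h,n):\ k\ge j,\ \ n\ge j\delta_kN_k,\ \ N_k-|h|\ge jn\big\}}.$$
A zoom is a homeomorphism of $\mathcal P$ that takes $\mathcal T(k,h,n)$ to $\mathcal T(k,h,sn)$. Replacing $n$ by $sn$ preserves admissibility.

(F2) By the law of large numbers, some stream has $Y(z_1\cdots z_m)/m\to y$. Take a subsequential limit of the paths it defines along a sequence converging to $\mathcal T$.

(F3) Write $\gamma$ as a limit of paths in sets $\mathcal T(k,h,n)$ converging to $\mathcal T$. For each of these paths, let $h'$ be $h$ followed by the first $\lfloor sn\rfloor$ examples of a stream that defines it. The triples $(k,h',n)$ are admissible. Let $\mathcal T'$ be a subsequential limit of $\mathcal T(k,h',n)$. Before the limit, both properties hold exactly at the time $\lfloor sn\rfloor/n$. This time tends to $s$ and the paths are uniformly Lipschitz, so both properties pass to the limit.

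(F4) The integral is a continuous function on $\mathcal P$. Indeed, when paths converge, $X$ converges uniformly on $[0,t]$ and the bounded derivatives $\dot Y$ converge weakly. For a path in $\mathcal T(k,h,n)$, let $w$ consist of the first $\lfloor tn\rfloor$ examples of its stream. The integral equals $\Gamma_h(w)/n^2+O(1/n)$. Along an admissible sequence, $|hw|\le N_k$ eventually, and $\delta_k^2N_k^2/n^2\to0$. Divide (14) by $n^2$ and pass to the limit. ∎

**Construction of the Metric.** The next lemma is the main step.

**Lemma 2.** *There are $\mathcal T\in\mathfrak F$ and a symmetric positive semidefinite operator $P$ on $V$ such that $X_t=PY_t$ for every path in $\mathcal T$ and every $t$.*

*Proof.* Consider the subspaces $E\subset V$ for which there are a symmetric positive semidefinite operator $P_E$ on $E$ and a member of $\mathfrak F$ all of whose paths satisfy
$$\Pi_EX_t=P_E\,\Pi_EY_t\qquad\text{for all }t.$$
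Here $\Pi_E$ is the orthogonal projection onto $E$. The zero subspace qualifies. Choose such a pair $(E,P_E)$ with $\dim E$ as large as possible. Suppose, for a contradiction, that the orthogonal complement $E^\perp$ of $E$ in $V$ is nonzero.

Let $\mathfrak G$ consist of the members of $\mathfrak F$ all of whose paths satisfy the displayed identity. It is nonempty, compact and invariant under zooms. By the concatenation property in (F3), every continuation taken in a member of $\mathfrak G$ is again in $\mathfrak G$.

For the rest of this proof, a *path* means a path in some member of $\mathfrak G$. The set of all such paths is compact and invariant under shifts and zooms. By (F2) and (F3), any path can be stopped at any time and extended with any constant input $\dot Y=y$ of norm at most $r$.

Write $\tilde X,\tilde Y$ for the components in $E^\perp$, and put $I_t=\int_0^t\tilde X^\top d\tilde Y$. Since $P_E$ is symmetric,
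$$\int_0^tX^\top dY=\tfrac12(\Pi_EY_t)^\top P_E\,\Pi_EY_t+I_t .$$

*Step 1: $I_s\ge0$ on every path.* Stop the path at time $s$ and extend it with a constant input in $E$ until $\Pi_EY=0$. During the extension $\tilde Y$ is constant, so $I$ does not change. At the end, the full integral equals $I_s$. It is nonnegative by (F4).

*Step 2: movement requires gain.* Call $(y,v)\in E^\perp\times E^\perp$ a *ray* if some path has $(\tilde Y_t,\tilde X_t)=t(y,v)$ for all $t$. The set of rays is compact. The derivative of $(\tilde Y,\tilde X)$ at any time where it exists is a ray: shift to that time, zoom in, and take a convergent subsequence. By (F2), there are therefore rays with $\|y\|=r$. Define
$$\lambda=\max\big\{y^\top v/r^2:\ (y,v)\text{ is a ray and }\|y\|=r\big\}.$$
Step 1 gives $\lambda\ge0$. While a path has the constant input $re$, with $e\in E^\perp$ a unit vector, it obeys the *speed limit* $e^\top\dot X\le\lambda r$ almost everywhere.

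Let $b\in E^\perp$ be nonzero. Stop any path at time $s$ and extend it with the input $rb/\|b\|$ for the time $\|b\|/r$. By the speed limit, the extension increases $I$ by at most $\tilde X_s^\top b+\frac\lambda2\|b\|^2$. Step 1, applied to the extended path, gives
$$I_s+\tilde X_s^\top b+\tfrac\lambda2\|b\|^2\ge0\qquad\text{for all }b\in E^\perp .$$
If $\lambda=0$, this forces $\tilde X=0$ on every path. Then $P_E$ extends by zero to all of $V$, contradicting maximality. So $\lambda>0$, and taking $b=-\tilde X_s/\lambda$ gives
$$\|\tilde X_s\|^2\le2\lambda I_s\qquad\text{on every path, at every time }s. \tag{15}$$

Suppose a path has $\tilde Y_t=rte$ and $e^\top X_t=\lambda rt$ for all $t$, where $e\in E^\perp$ is a unit vector. Then $I_t=\lambda r^2t^2/2$, so (15) gives $\|\tilde X_t\|\le\lambda rt$. Hence $\tilde X_t=\lambda rte$. We call such a path a *fastest run in the direction $e$*. A ray attaining $\lambda$ shows that a fastest run exists in some direction.

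*Step 3: a long fastest run constrains every continuation.* Let $\gamma$ be a fastest run in a direction $e$, and let $\mathcal T_s$ be a continuation of $\gamma$ at time $s$. Take any $\gamma'=(Y',X')\in\mathcal T_s$, with corresponding integral $I'$. At time $s+t$, the concatenated path has
$$\tilde X=\lambda rse+\tilde X'_t,\qquad I=\tfrac12\lambda r^2s^2+\lambda rs\,e^\top Y'_t+I'_t .$$
Substitute these into (15). The terms in $s^2$ cancel, leaving
$$2\lambda rs\;e^\top\big(X'_t-\lambda Y'_t\big)+\|\tilde X'_t\|^2\le2\lambda I'_t .$$
Since $I'_t\le Rt^2$, we obtain
$$e^\top(X'_t-\lambda Y'_t)\le \frac{Rt^2}{rs}.$$
Thus any limit point of $\mathcal T_s$ as $s\to\infty$ is a member of $\mathfrak G$ all of whose paths satisfy $e^\top(X_t-\lambda Y_t)\le0$.

*Step 4: a reversal gives equality.* Fix a direction $e$ in which a fastest run exists, and write $\Delta_t=e^\top(X_t-\lambda Y_t)$. Step 3 gives $\mathcal T^+\in\mathfrak G$ with $\Delta\le0$ on all of its paths.

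By (F2), some $\gamma\in\mathcal T^+$ has $Y_t=-rte$. On this path, $\Delta\le0$ says that $-e^\top X_t\ge\lambda rt$. The speed limit gives the opposite inequality. So $\Delta=0$ along $\gamma$, and $\gamma$ is a fastest run in the direction $-e$.

Now take continuations of $\gamma\in\mathcal T^+$ at times $s\to\infty$. Concatenating $\gamma$ with any of their paths gives a path in $\mathcal T^+$, and $\Delta$ vanishes along $\gamma$. Hence all paths in these continuations satisfy $\Delta\le0$. The same holds for any limit point $\mathcal T^0\in\mathfrak G$. Step 3, applied with the direction $-e$, shows that all paths in $\mathcal T^0$ also satisfy $\Delta\ge0$.

Therefore $e^\top X_t=\lambda\,e^\top Y_t$ on every path in $\mathcal T^0$. The subspace $E\oplus\mathbb Re$, with the symmetric positive semidefinite operator $P_E\oplus\lambda$, contradicts the choice of $E$. Hence $E=V$. ∎

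**Completion of the Proof.** Take $\mathcal T$ and $P$ from Lemma 2. Applying (F4) to the paths given by (F2) shows that $\tfrac12y^\top Py\ge\Phi(y)$ for $\|y\|\le r$. By homogeneity this holds on all of $V$. Applying (F2) with $y=y(z)$ gives $\|Py(z)\|\le1$, since $X$ is $1$-Lipschitz. This proves (6).

The function $\gamma\mapsto\max_{t\le1}\|X_t-PY_t\|$ is uniformly continuous on $\mathcal P$ and vanishes on $\mathcal T$. Take an admissible sequence with $\mathcal T(k,h,n)\to\mathcal T$. Far enough along it, this function is at most $\varepsilon$ on all of $\mathcal T(k,h,n)$, which is (7) for rule $k$. Admissibility also gives $n\ge\delta_kN_k\ge\kappa_kN_k$ and $|h|+n\le N_k$. So rule $k$ satisfies the conclusion of the theorem, contrary to its choice. ∎
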